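\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\kl}{kl}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Mhat}{\widehat M}

\title{Hellinger denoising of count matrices of fixed rank:\\
a near-minimax estimator and a computational barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a nonnegative $m\times n$ matrix of rank $r$ from independent counts, with error measured in Hellinger distance and no lower bound on the entries. If the row and column sums are at most $L$, we obtain squared error $(r\log rL)^{O(1)}(m+n)$, which is minimax up to logarithms for fixed rank. The running time is polynomial in the dimensions, times a factor depending only on $r$ and $L$. The estimator handles Poisson and Bernoulli noise, missing entries, and a limited amount of corruption. We then give evidence that no estimator with these guarantees runs in time polynomial in $L$ as well, \emph{even when the rank is an absolute constant}. For Bernoulli matrices of rank at most $212$, squared error $n\exp((\log n)^{\kappa/3})$ would solve a testing problem on which all polynomials of degree $(\log n)^{2-\kappa}$ fail, for any $\kappa\in(0,1)$. The same barrier applies to Poisson data in which $n^{o(1)}$ counts are corrupted. There is no such barrier in the Frobenius or $\ell_1$ norm, where spectral methods are nearly optimal.
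\end{abstract}

\section{Introduction}

\subsection{Error metrics for low-rank count data}

Suppose we observe independent counts $X_{ij}$ whose means form a nonnegative matrix $M\in\R^{m\times n}$ of low rank. Photon counts in imaging, word counts in a corpus, and the edges of a random graph are standard examples. McRae and Davenport \cite{MD} proved that, under Poisson noise, singular value thresholding is minimax optimal in Frobenius norm over classes of matrices with bounded row and column sums.

They also observed that this norm is a poor measure of statistical error, since a given error matters much more on a small rate than on a large one. They asked whether low rank is equally useful in a metric such as
\[
 H^2(M,M')=\sum_{i,j}\Big(\sqrt{M_{ij}}-\sqrt{M'_{ij}}\Big)^2 .
\]
This is the squared Hellinger distance between the rates, or twice the Bhattacharyya distance between the two Poisson laws. The difficulty they identified is that entrywise square roots do not preserve low rank.

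Counting parameters suggests that the minimax value of $H^2$ is about $r(m+n)$. The question we address is whether an efficient algorithm can approach it. We concentrate on the case that looks easiest, in which $r$ is a constant.

Like the analysis in \cite{MD}, ours uses only a tail bound on the noise. We call $X$ a \emph{count matrix with mean $M$} if its entries are independent and nonnegative, $\E X=M$, and
\begin{equation}\label{eq:noise}
 \E e^{t(X_{ij}-M_{ij})}\le e^{30M_{ij}t^2}\qquad\text{for }|t|\le1 .
\end{equation}
Poisson, Bernoulli and binomial entries all satisfy \eqref{eq:noise}. We write $\norm{\cdot}_1$ for the entrywise $\ell_1$ norm. The letter $C$ denotes a universal constant that may change from line to line.

\subsection{Summary of main results}

Let $M$ have rank at most $r$ and row and column sums at most $L$. Theorem~\ref{thm:upper} gives an estimator that satisfies, with high probability,
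\begin{equation}\label{eq:ub}
 H^2(\Mhat,M)\lesssim (r\log rL)^8\,(m+n),
\end{equation}
and runs in time $\exp((rL)^{O(r)})\cdot\mathrm{poly}(m+n)$. Rank means ordinary rank. We assume nothing about nonnegative factorizations, incoherence, conditioning, or the smallest entry.

For fixed $r$ and $m=n$, the bound \eqref{eq:ub} is optimal up to the power of $\log L$. Indeed, \cite[Theorem 3]{MD} forces a squared Frobenius error of order $L$ on rank-one matrices with entries in $[0,L/n]$, and on that range $H^2\ge \frac{n}{4L}\norm{\cdot}_F^2$.

Our main result, Theorem~\ref{thm:lower}, concerns the running time. For each $\kappa\in(0,1)$ we construct random $n\times n$ mean matrices $M^0$ and $M^1$, of rank at most $212$ and with $L=n^{o(1)}$. Any estimator with
\begin{equation}\label{eq:lb}
 H^2(\Mhat,M)\le n\exp\big((\log n)^{\kappa/3}\big)
\end{equation}
distinguishes Bernoulli samples from the two. No polynomial of degree $(\log n)^{2-\kappa}$ in the data does so, even when its coefficients may depend on $M^0$. The right side of \eqref{eq:lb} exceeds \eqref{eq:ub} by more than any power of $\log n$.

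The source of the difficulty is that the mean matrix is also the variance profile. The matrix $M^0$ makes the noise small on a graph $G$ and large elsewhere. The difference $M^1-M^0$ has rank one and is supported on a hidden rectangle in which $G$ is unusually sparse. We use the Chinese remainder theorem to realize a graph with very many such rectangles as the zero pattern of a matrix of constant rank.

\subsection{Computation and implications}

The bound on polynomials in Theorem~\ref{thm:lower} is unconditional. Passing from it to all algorithms uses the \emph{low-degree heuristic} \cite{Hopkins,KWB}: if polynomials of degree $(\log n)^{1+\Omega(1)}$ fail at a natural noisy testing problem, then so do polynomial-time algorithms. This heuristic reproduces the conjectured thresholds for planted clique, sparse PCA and community detection. It is not a theorem, and some general formulations of it are false \cite{HW,BHJK}.

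Applied to our problem, it says that no polynomial-time estimator achieves $H^2\le g(r)\,n(\log n)^{g(r)}$ for all count matrices, whatever the function $g$. In particular this covers edge-probability estimation in random graphs of constant rank. It also covers every Poisson estimator that tolerates $n^{0.01}$ corrupted counts, whereas the estimator in \eqref{eq:ub} tolerates $m+n$.

Our results fall short in one important respect. The lower bound does not cover an estimator that depends on the noise being \emph{exactly} Poisson. We return to this in Section~\ref{sec:match}.

\subsection{Comparison to prior work}

One group of papers analyzes the likelihood. The results of \cite{CaoXie,Soni16,Zhu} require a lower bound on the positive entries and deteriorate as that bound decreases. The results of \cite{Soni14,FOO} avoid this assumption, but they concern nonnegative factorizations and global optimizers with no known efficient algorithm. Sharp rates without boundedness assumptions were recently obtained for mixtures of a known dictionary \cite{Compton}, which corresponds to knowing one factor of $M$.

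A second group gives efficient estimators in $\ell_1$ norm \cite{Huang,JO,CKT}. Since $H^2\le\norm{\cdot}_1$, the theorem of Jain and Orlitsky \cite{JO} yields $H^2\lesssim n\sqrt{rL}$ for square matrices, up to logarithms in $rL$. To our knowledge, this is the best published guarantee for our class in time polynomial in the dimensions. Theorem~\ref{thm:upper} replaces $\sqrt L$ by a power of $\log L$, at the price of the factor $\exp((rL)^{O(r)})$ in the running time.

Known computational lower bounds have a different character. Luo and Gao \cite{LuoGao} prove a low-degree gap for graphon estimation that is bounded when the number of blocks is bounded. De and Kunisky \cite{DK} study spiked matrices under a general variance profile, which is specified separately from the signal. Hardt et al.\ \cite{Hardt} prove hardness of completion for a worst-case set of observed entries and a low-rank output. In our setting every entry is observed, the output is unrestricted, and the variance profile counts against the rank.

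Our upper bound combines the energy increment argument of Frieze and Kannan \cite{FK}, the algorithmic Grothendieck inequality \cite{AN,Nesterov}, and the outlier removal argument of Dunagan and Vempala \cite{DV}. Gu\'edon and Vershynin \cite{GV} used Grothendieck's inequality for sparse random graphs. In the lower bound, graphs with many sparse rectangles are in the spirit of Ruzsa--Szemer\'edi graphs \cite{AMS}. Low rank modulo a composite number appears in \cite{Grolmusz}, and our additive coordinate is the one in Elekes's point--line configuration \cite{Elekes}.

\subsection{Paper outline}

Section~\ref{sec:upper} proves the upper bound and a corollary on completion. Section~\ref{sec:lower} proves the lower bound and compares the two. The sections can be read independently.

\section{Upper bounds}\label{sec:upper}

\subsection{Denoising}

\begin{theorem}\label{thm:upper}
Let $r\ge1$ and $L\ge3$ be integers, and let $d=m+n$. There is an estimator $\Mhat$, computable in time $\exp((rL)^{Cr})$ times a polynomial in the input size, with the following property. Let $M\ge0$ have rank at most $r$ and row and column sums at most $L$, and let $X$ be a count matrix with mean $M$. Then, with probability at least $1-e^{-d}$,
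\[
 H^2(\Mhat,M)\le C(r\log rL)^8\,d .
\]
This remains true if $X$ is replaced by any nonnegative matrix within $\ell_1$ distance $d$ of it.
\end{theorem}

Throughout this section, put
\[
 B=rL,\qquad \Lambda=r\log B,\qquad \varrho=B^{-8}.
\]
Rounding a vector means rounding each coordinate toward zero to a multiple of $\varrho$.

\paragraph{A bounded version of $M$.}
The bounds on the sums imply that $M$ has operator norm at most $L$. The singular value decomposition therefore gives $M_{ij}=\ip{u_i}{v_j}/d$ with $u_i,v_j\in\R^r$ and $\sum_i|u_i|^2=\sum_j|v_j|^2\le Bd$. At most $d/B$ of the $u_i$, and at most $d/B$ of the $v_j$, have norm above $B$. Replace these vectors by zero, and call the resulting matrix $M'$. Then
\begin{equation}\label{eq:trim}
 0\le M'\le M,\qquad \norm{M-M'}_1\le2d,\qquad |u_i|,|v_j|\le B,\qquad \norm{M'}_F\le B .
\end{equation}
The matrix $M'$ is used only in the analysis.

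\paragraph{The estimator.}
Let $\mathcal N=\{a\in\varrho\Z^r:|a|\le B\}$ and $\mathcal N'=\{a\in\varrho\Z^{2r}:|a|\le2B\}$. Both sets have size $B^{O(r)}$. A \emph{labeling} assigns $\hat u_i\in\mathcal N$ to each row and $\hat v_j\in\mathcal N$ to each column. It defines the matrices
\[
 A_{ij}=\ip{\hat u_i}{\hat v_j}/d,\qquad A^+_{ij}=|A_{ij}|+1/d .
\]
Let $I_a$ be the set of rows labeled $a$, and $I'_b$ the set of columns labeled $b$. Let $y_{ab}$ be the value of $A^+$ on $I_a\times I'_b$. A \emph{move} produces a new labeling in three steps.
\begin{enumerate}
\item For each $a\in\mathcal N$, choose $e_a,e'_a\in\mathcal N'$ and $\nu_a,\nu'_a\in\{0,B^{-2},2B^{-2},\dots,1\}$. Let $c_{ab}=\ip{e_a}{e'_b}/d$, and let $w_{ab}$ be $c_{ab}/y_{ab}$ clipped to $[-1,1]$. Call $(s,t)\in[-1,1]^m\times[-1,1]^n$ \emph{feasible} if
\[
 \sum_{i\in I_a}s_i^2\le\nu_a|I_a|,\qquad \sum_{j\in I'_b}t_j^2\le\nu'_b|I'_b|\qquad\text{for all }a,b .
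\]
Its \emph{test matrix} is $f(s,t)_{ij}=w_{\hat u_i\hat v_j}s_it_j$.
\item Use Lemma~\ref{lem:sdp} to find a rounded feasible pair that approximately maximizes $\ip{X-A}{f(s,t)}$.
\item Choose the new label of row $i$ as a function of $(\hat u_i,s_i)$, and the new label of column $j$ as a function of $(\hat v_j,t_j)$.
\end{enumerate}
Starting from the zero labeling, we try every sequence of at most $B^2$ moves, with all possible choices in steps 1 and 3. This visits $\exp(B^{O(r)})$ labelings. We output the matrix $\Mhat=A^+$ that maximizes $\sum_{i,j}(X_{ij}\log A^+_{ij}-A^+_{ij})$ among them.

The proof uses four lemmas. The only probabilistic one is the first. Let $\mathcal F$ consist of the all-ones matrix, all test matrices of rounded pairs (over all labelings and all choices in step 1), and the matrices $\log(A_1^+/A_0^+)/(3\log B)$ for all pairs of labelings. Logarithms, quotients and squares of matrices are taken entrywise. Every $f\in\mathcal F$ has entries in $[-1,1]$.

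\begin{lemma}\label{lem:dev}
With probability at least $1-e^{-d}$, the data, corrupted or not, satisfy
\begin{equation}\label{eq:dev}
 |\ip{X-M'}{f}|\le C\sqrt{\Lambda d\,\ip{M'}{f^2}}+C\Lambda d\qquad\text{for all }f\in\mathcal F .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:sdp}
There is a universal $c_0>0$ such that one can find, in polynomial time, a rounded feasible pair with
\[
 \ip{X-A}{f(s,t)}\ge c_0\max_{(s',t')\ \mathrm{feasible}}\ip{X-A}{f(s',t')}-2\varrho\norm{X-A}_1-1 .
\]
\end{lemma}

\begin{lemma}\label{lem:layer}
Let $\beta=160\Lambda$, and let $(U_i)_{i\in I}$ be vectors in $\R^{2r}$ of norm at most $2B$. There are a set $J\subset I$ with $|J|\ge|I|/2$, at most $2r$ vectors $e_k\in\mathcal N'$, and numbers $|\xi_{ik}|\le\sqrt\beta$ such that
\[
 \Big|U_i-\sum_k\xi_{ik}e_k\Big|\le\frac1B\quad(i\in J),\qquad
 \frac1{|J|}\sum_{i\in J}\xi_{ik}\xi_{il}=\mathbf 1_{\{k=l\}} .
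\]
\end{lemma}

We measure the error of a labeling by
\[
 \mathcal E(A)=\sum_{i,j}\psi_{A^+_{ij}}(M'_{ij}-A_{ij}),\qquad \psi_y(x)=\min\{x^2/y,\,|x|\}.
\]
The key step is that a large error of this kind always allows progress in Frobenius norm.

\begin{lemma}\label{lem:progress}
There is a universal $C_1$ such that the following holds under \eqref{eq:dev}. If $\norm{M'-A}_F\le B$ and $\mathcal E(A)\ge C_1\Lambda^7d$, then some move decreases $\norm{M'-A}_F^2$ by at least $3$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
A member of $\mathcal F$ is specified by one of $B^{O(r)}$ symbols for each row and each column. Hence $x=d+\log(2|\mathcal F|)\le C\Lambda d$. By \eqref{eq:noise} and Markov's inequality, for each $f$ and each $\lambda\in(0,1]$,
\[
 \Prob\big(|\ip{X-M}{f}|\ge30\lambda\ip{M}{f^2}+x/\lambda\big)\le2e^{-x}.
\]
Optimize over $\lambda$ and take a union bound. By \eqref{eq:trim}, replacing $M$ by $M'$ changes each inner product by at most $2d$. The corruption changes $\ip Xf$ by at most $d$.
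\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sdp}]
Put $G_{ij}=(X-A)_{ij}w_{\hat u_i\hat v_j}$. Maximize $\sum G_{ij}\ip{\mathbf s_i}{\mathbf t_j}$, to additive error $1$, over vectors whose lengths form a feasible pair. This semidefinite program is a relaxation of the maximum in the statement.

By Grothendieck's inequality and the algorithm of Alon and Naor \cite{AN}, for any matrix $G'$ one can find in polynomial time signs $\sigma_i,\sigma'_j$ such that $\sum G'_{ij}\sigma_i\sigma'_j$ is at least $c_0$ times the maximum of $\sum G'_{ij}\ip{z_i}{z'_j}$ over unit vectors. Apply this to $G'_{ij}=G_{ij}|\mathbf s_i||\mathbf t_j|$, and set $s_i=\sigma_i|\mathbf s_i|$ and $t_j=\sigma'_j|\mathbf t_j|$. Rounding preserves feasibility and changes each entry of $f$ by at most $2\varrho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
Let $\Sigma_J=\varrho^2\,\mathrm{Id}+|I|^{-1}\sum_{i\in J}U_iU_i^T$. Start with $J=I$. While some $i\in J$ has $U_i^T\Sigma_J^{-1}U_i>80\Lambda$, remove it. Each removal multiplies $\det\Sigma_J$ by
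\[
 1-U_i^T\Sigma_J^{-1}U_i/|I|\le e^{-80\Lambda/|I|}.
\]
The determinant stays between $\varrho^{4r}$ and $(5B^2)^{2r}$, and the logarithm of their ratio is at most $40\Lambda$. So at most $|I|/2$ indices are removed.

Let $o_k$ be an orthonormal eigenbasis of the final $\Sigma_J$, and let $\mu_k$ be the mean of $\ip{U_i}{o_k}^2$ over $J$. For $i\in J$ we have $\sum_k\ip{U_i}{o_k}^2/(\mu_k+\varrho^2)\le\beta/2$. Keep the indices $k$ with $\mu_k\ge\varrho^2$. For these, set $\xi_{ik}=\ip{U_i}{o_k}/\sqrt{\mu_k}$, and let $e_k$ be the rounding of $\sqrt{\mu_k}\,o_k$. The $\xi_{ik}$ are orthonormal and bounded by $\sqrt\beta$. The discarded coordinates contribute an error of at most $\varrho\sqrt\beta$, and the rounding at most $(2r)^{3/2}\varrho\sqrt\beta$. The sum of these is at most $1/B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Write $\mathcal E=\mathcal E(A)$ and $\Delta=M'-A$. Then $\Delta_{ij}=\ip{U_i}{V_j}/d$, where $U_i=(u_i,\hat u_i)$ and $V_j=(v_j,-\hat v_j)$.

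\emph{Choosing the weights.} In each class $I_a$, apply Lemma~\ref{lem:layer} repeatedly to the rows not yet chosen, $\lceil2\log_2B\rceil$ times. Call the resulting sets layers. Do the same for the columns. At most a fraction $B^{-2}$ of the rows and of the columns is left over. Since $|\Delta_{ij}|\le2B^2/d$, these contribute at most $d$ to $\norm\Delta_1$.

Consider the product of two layers $J\subset I_a$ and $J'\subset I'_b$. On it,
\begin{equation}\label{eq:expand}
 \Delta_{ij}=\sum_{k,l}\xi_{ik}\zeta_{jl}\,c^{kl}+O(1/d),\qquad c^{kl}=\ip{e_k}{e'_l}/d,
\end{equation}
where $\zeta_{jl}$ and $e'_l$ come from the column layer. The sum has mean square $\sum_{k,l}(c^{kl})^2$ over $J\times J'$. The function $\psi_y(x)$ is $2$-Lipschitz in $x$, and it is concave and subadditive as a function of $x^2$. So this block contributes at most
\[
 |J||J'|\Big(\sum_{k,l}\psi_{y_{ab}}(c^{kl})+C/d\Big)
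\]
to $\mathcal E$.

There are $O(\Lambda^2)$ ways to pick a row layer number, a column layer number, and a pair $(k,l)$. Each pick selects a layer $J_a$, a vector $e_a$, and coefficients $\xi_i$ in every row class, and likewise $J'_b,e'_b,\zeta_j$ in every column class. We set missing vectors and coefficients to zero. For the best pick,
\begin{equation}\label{eq:Estar}
 E:=\sum_{a,b}|J_a||J'_b|\,\psi_{y_{ab}}(c_{ab})\ge\frac{\mathcal E}{C\Lambda^2}.
\end{equation}
Use these vectors in step 1. Let $\nu_a$ and $\nu'_b$ be $|J_a|/|I_a|$ and $|J'_b|/|I'_b|$, rounded up to multiples of $B^{-2}$. By the definition of $w$,
\[
 y_{ab}w_{ab}^2\le w_{ab}c_{ab}=\psi_{y_{ab}}(c_{ab}).
\]

\emph{The signal.} The pair $(\xi/\sqrt\beta,\zeta/\sqrt\beta)$ is feasible. Let $f^*$ be the test matrix of its rounding. By \eqref{eq:expand} and orthonormality,
\[
 \ip\Delta{f^*}\ge E/\beta-Cd .
\]

\emph{The noise.} Let $f$ be the test matrix of any rounded feasible pair. Since $y_{ab}\le2B^2/d$,
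\[
 \ip{A^+}{f^2}\le\sum_{a,b}y_{ab}w_{ab}^2\big(|J_a||J'_b|+2B^{-2}|I_a||I'_b|\big)\le E+d .
\]
Entrywise, $M'\le A^++|\Delta|\le2A^++\psi_{A^+}(\Delta)$. With \eqref{eq:Estar} this gives $\ip{M'}{f^2}\le2(E+d)+\mathcal E\le C\Lambda^2E$. Therefore \eqref{eq:dev} yields
\[
 |\ip{X-M'}{f}|\le C\sqrt{\Lambda^3dE}.
\]
Applying \eqref{eq:dev} to the all-ones matrix also shows that $\norm{X-A}_1\le CB^2d$.

Now let $f$ be the matrix found in step 2. Lemma~\ref{lem:sdp} and the noise bound, used for both $f$ and $f^*$, give
\[
 \ip\Delta f\ge\frac{c_0E}{160\Lambda}-C\sqrt{\Lambda^3dE}-Cd\ge d .
\]
The last inequality holds for large $C_1$, because $E\ge C_1\Lambda^5d/C$.

\emph{Relabeling.} Group the rows by $(\hat u_i,s_i)$ and the columns by $(\hat v_j,t_j)$. Let $\bar M$ be the matrix of block averages of $M'$. Both $A$ and $f$ are constant on the blocks. Hence $\ip{\bar M-A}f=\ip\Delta f\ge d$, and
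\[
 \norm{M'-A}_F^2-\norm{M'-\bar M}_F^2=\norm{\bar M-A}_F^2\ge\frac{d^2}{mn}\ge4 .
\]
Moreover $\bar M_{ij}=\ip{\bar u_i}{\bar v_j}/d$, where $\bar u_i$ and $\bar v_j$ are the group averages of the $u$'s and $v$'s. Take their roundings as the new labels. This moves $\bar M$ by at most $B^2\varrho$ in Frobenius norm, so it increases the squared error by at most $3B^3\varrho\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume \eqref{eq:dev}. The zero labeling has $\norm{M'-A}_F^2\le B^2$. By Lemma~\ref{lem:progress}, the search therefore visits a labeling $A_0$ with $\mathcal E(A_0)\le C_1\Lambda^7d$. Let $A_1$ be the selected labeling.

Put $M''=M'+1/d$, entrywise. Let $\kl(x,y)=x\log(x/y)-x+y$, and for $h=0,1$ let $R_h=\sum_{i,j}\kl(M''_{ij},(A_h^+)_{ij})$. All entries involved lie in $[1/d,B^3/d]$. On this range,
\[
 (\sqrt x-\sqrt y)^2\le\kl(x,y)\le3\log B\cdot\psi_y(x-y),\qquad
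 x\log^2(x/y)\le C\log B\cdot\kl(x,y).
\]
The second inequality follows from $\kl(x,y)\le(x-y)^2/y$ and $\kl(x,y)\le(x-y)\log(x/y)$. The third follows from $e^z-1-z\ge z^2/(2+|z|)$. Since $|M''-A_0^+|\le|M'-A_0|$, we get $R_0\le C\Lambda^8d$.

Let $g=\log(A_1^+/A_0^+)$. The selection rule and \eqref{eq:dev} give
\[
 R_1-R_0\le\ip{X-M''}{g}\le C\sqrt{\Lambda d\log B\,(R_0+R_1)}+C\Lambda d\log B .
\]
Thus $H^2(\Mhat,M'')\le R_1\le C\Lambda^8d$. Finally, $H^2(M,M'')\le\norm{M-M''}_1\le3d$, and the triangle inequality for $H$ completes the proof.
\end{proof}

\subsection{Corollary on completion}

\begin{corollary}
Let $M\ge0$ have rank at most $r$ and entries at most $\lambda$, where $\lambda\ge1$. Suppose each entry is observed independently with probability $p$, under Poisson noise. Let the integer $L\ge3$ bound the row and column sums of $pM/\lambda$. Then, with the running time and probability of Theorem~\ref{thm:upper}, one can achieve
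\[
 H^2(\Mhat,M)\le C(r\log rL)^8\,\frac{\lambda(m+n)}p .
\]
\end{corollary}

\begin{proof}
Fill the missing entries with zeros and divide by $\lambda$. The resulting matrix $Y$ has mean $pM/\lambda$. With $\mu=M_{ij}e^{1/\lambda}$,
\[
 \E Y_{ij}^2e^{Y_{ij}}=p\lambda^{-2}e^{\mu-M_{ij}}(\mu+\mu^2)\le e^{e-1}(e+e^2)\E Y_{ij}\le60\E Y_{ij}.
\]
For $y\ge0$ and $|t|\le1$ we have $e^{ty}\le1+ty+t^2y^2e^y/2$, so $Y$ satisfies \eqref{eq:noise}. Apply Theorem~\ref{thm:upper} to $Y$ and multiply the output by $\lambda/p$.
\end{proof}

\section{Computational lower bound}\label{sec:lower}

In this section $m=n$, and asymptotic notation refers to $n\to\infty$ with $\kappa$ fixed.

\begin{theorem}\label{thm:lower}
Fix $\kappa\in(0,1)$, and let $D=\lfloor(\log n)^{2-\kappa}\rfloor$ and $K=\exp((\log n)^{\kappa/3})$. There are jointly distributed random nonnegative $n\times n$ matrices $M^0,M^1$, of rank at most $212$ and with entries at most $n^{-1+o(1)}$, with the following properties. For $h=0,1$, let $X^h$ have conditionally independent $\operatorname{Bernoulli}(M^h_{ij})$ entries.
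\begin{enumerate}
\item[(i)] With probability $1-o(1)$, $H^2(M^0,M^1)\ge K^2n/12$.
\item[(ii)] Uniformly over all $f(X;M^0)$ that are polynomials of degree at most $D$ in $X$,
\[
 |\E f(X^1;M^0)-\E f(X^0;M^0)|\le o(1)\sqrt{\var f(X^0;M^0)} .
\]
\item[(iii)] Suppose an estimator satisfies $H^2(\Mhat(X^h),M^h)\le Kn$ with probability $1-o(1)$ for $h=0,1$. Then the test $H^2(\Mhat,M^0)>Kn$ distinguishes $X^1$ from $X^0$ with error probability $o(1)$.
\item[(iv)] Each $X^h$ can be coupled with a $\operatorname{Poisson}(M^h)$ matrix so that their expected $\ell_1$ distance is at most $n^{o(1)}$.
\end{enumerate}
\end{theorem}

\subsection{The construction}

\paragraph{Parameters.}
Write $\ell=\log n$, and set
\[
 P=\ell^{2-0.9\kappa},\qquad N=3\lceil\ell^{3-1.3\kappa}\rceil,\qquad k=\lceil\ell^{1-0.05\kappa}\rceil .
\]
By the prime number theorem, there are distinct primes $q_1,\dots,q_k\in[P,2P]$. Let $Q=\prod_sq_s=n^{o(1)}$ and $\epsilon_s=q_s/N$. Uniformly in $s$,
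\begin{equation}\label{eq:params}
 \epsilon_s\to0,\qquad \frac1{q_s}+\frac DN+\epsilon_s^4N=o(\epsilon_s),\qquad \sum_s\epsilon_s\asymp\ell^{0.35\kappa}.
\end{equation}
For large $n$ we have $N\le q_s^2$, so we can fix sets $\Phi_s\subset\F_{q_s}^2$ of size $N$.

\paragraph{The graph.}
A \emph{type} is a tuple $x=((\phi_s,\alpha_s,\gamma_s)_{s\le k},\sigma,\omega)$, where
\[
 \phi_s\in\Phi_s,\quad\alpha_s\in\F_{q_s},\quad\gamma_s\in\F_{q_s}^2,\quad
 \sigma\in\{-2Q^2,\dots,2Q^2\},\quad\omega\in\{1,\dots,Q\}^2 .
\]
Let $W=4Q^2+1$ be the number of values of $\sigma$. The set $\mathcal T$ of types has size $n^{o(1)}$. The coordinates of a second type $x'$ carry primes.

Let $\mathrm{Nm}_s(a,b)=a^2-\nu_sb^2$, where $\nu_s$ is a nonsquare in $\F_{q_s}$. This form vanishes only at the origin. Define
\[
 Z_s(x,x')=\mathrm{Nm}_s(\phi_s-\phi'_s)\cdot\big(\alpha_s+\alpha'_s+\ip{\gamma_s}{\gamma'_s}\big)\in\F_{q_s}.
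\]
Each factor is a sum of four products of a function of $x$ and a function of $x'$. By the Chinese remainder theorem, there are therefore vectors $a(x),b(x')\in\{0,\dots,Q-1\}^{16}$ such that $\ip{a(x)}{b(x')}\equiv Z_s(x,x')\pmod{q_s}$ for \emph{all} $s$ at once. Define the integer
\[
 Z(x,x')=\ip{a(x)}{b(x')}-Q\big(\sigma+\sigma'+\ip\omega{\omega'}\big).
\]
As a real matrix, $Z$ has rank at most $20$, and its entries are $O(Q^3)$. We call $(x,x')$ an \emph{edge} if $Z(x,x')=0$. This happens exactly when
\begin{equation}\label{eq:edge}
 Z_s(x,x')=0\ \text{for all }s\qquad\text{and}\qquad\sigma+\sigma'+\ip\omega{\omega'}=\ip{a(x)}{b(x')}/Q .
\end{equation}
When the first condition holds, the last quantity is an integer in $[0,16Q]$. It does not depend on $\sigma,\sigma',\omega,\omega'$.

\paragraph{The hidden rectangle.}
A \emph{secret} $\theta$ consists of independent, uniformly random partitions $\Phi_s=\mathsf R_s\cup\mathsf C_s\cup\mathsf B_s$ into three equal parts. A row type is \emph{active} if $\phi_s\in\mathsf R_s\cup\mathsf B_s$ for every $s$. A column type is active if $\phi'_s\in\mathsf C_s\cup\mathsf B_s$ for every $s$. Thus an active row and an active column can share the value $\phi_s$ only if it lies in $\mathsf B_s$.

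For independent uniform types, the probability that $Z_s=0$ and both types meet their $s$th activity condition is
\begin{equation}\label{eq:eta}
 \eta_s=\frac4{9q_s}+\Big(1-\frac1{q_s}\Big)\frac1{3N}=\frac4{9q_s}\Big(1+\frac34\epsilon_s+o(\epsilon_s)\Big).
\end{equation}
Put $\eta=(2W)^{-1}\prod_s\eta_s=n^{-o(1)}$ and $\tau=K^2/\eta$.

\paragraph{The matrices.}
Draw a secret and independent uniform types $x_1,\dots,x_n,x'_1,\dots,x'_n$. Let $u_i$ be an independent random sign if $x_i$ is active, and zero otherwise. Define $v_j$ from $x'_j$ in the same way. Set
\[
 M^0_{ij}=\frac{\tau^3Z(x_i,x'_j)^2+\tau}n,\qquad M^1_{ij}=M^0_{ij}+\frac\tau n\,u_iv_j .
\]
Both matrices are nonnegative, with entries at most $n^{-1+o(1)}$. Their ranks are at most $\binom{21}2+2=212$.

\subsection{Proof of the lower bound}

The distance between $M^0$ and $M^1$ is determined by the edges that are active for one secret. What polynomials can detect is determined by the edges that are active for two independent secrets. In the second quantity, the coefficient $3/4$ in \eqref{eq:eta} is effectively replaced by its square. This small difference accumulates over the $k$ coordinates.

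For a kernel $\mathcal K$ on $\mathcal T\times\mathcal T$, let
\[
 \norm{\mathcal K}_{(4)}^4=\E\prod_{i,j\in\{1,2\}}\mathcal K(x_i,x'_j).
\]
Then $\norm{\mathcal K}_{(4)}$ is the Schatten $4$-norm of the corresponding operator on $L^2(\mathcal T)$ with the uniform measure. The first lemma shows that the second condition in \eqref{eq:edge} acts nearly like independent subsampling of the edges.

\begin{lemma}\label{lem:carry}
Let $Y_{ij}=\sigma_i+\sigma'_j+\ip{\omega_i}{\omega'_j}$. For any integers $z_{ij}\in[0,16Q]$,
\[
 \Prob(Y_{11}=z_{11})\ge\frac1{2W},\qquad
 \Prob\big(Y_{ij}=z_{ij}\text{ for all }i,j\in\{1,2\}\big)\le\frac{C\log Q}{W^4}.
\]
\end{lemma}

\begin{lemma}\label{lem:overlap}
Let $\theta,\theta'$ be independent secrets. Let $G_{\theta\theta'}(x,x')$ be the indicator that $(x,x')$ is an edge and both types are active for both secrets. For large $n$,
\[
 \big(\E\norm{G_{\theta\theta'}}_{(4)}^D\big)^{1/D}\le C\eta(\log Q)^{1/4}\exp\Big(-\frac18\sum_s\epsilon_s\Big).
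\]
\end{lemma}

Call a set $F\subset[n]\times[n]$ \emph{even} if it meets every row and every column in an even number of entries.

\begin{lemma}\label{lem:even}
For large $n$, every kernel $\mathcal K\ge0$, and every $1\le h\le D$,
\[
 \E\sum_{F\text{ even},\ |F|=h}\ \prod_{(i,j)\in F}\frac{\mathcal K(x_i,x'_j)}n\le2\big(2\norm{\mathcal K}_{(4)}\big)^h .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:carry}]
The sum $\sigma_1+\sigma'_1$ takes each value in $[-2Q^2,2Q^2]$ with probability at least $1/(2W)$. This proves the first claim.

For the second, fix $\sigma_1$ and the $\omega$'s. Three of the equations determine $\sigma_2,\sigma'_1,\sigma'_2$, which gives a factor of at most $W^{-3}$. The alternating sum of all four equations prescribes the value of $\ip{\delta}{\omega'_1-\omega'_2}$, where $\delta=\omega_1-\omega_2$.

The vector $\delta$ takes each value, including zero, with probability at most $Q^{-2}$. Write a nonzero $\delta$ as $g$ times a primitive vector of $\ell_\infty$ norm $h$, so that $gh\le Q$. There are at most $8h$ such vectors for each $(g,h)$. Given $\delta$ and $\omega'_2$, at most $1+Q/h\le2Q/h$ values of $\omega'_1$ solve the equation. So the equation holds with probability at most
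\[
 Q^{-2}+\sum_{g\le Q}\ \sum_{h\le Q/g}\frac{8h}{Q^2}\cdot\frac{2Q/h}{Q^2}\le\frac{C\log Q}{W}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Fix the secrets. Let $\pi_s$ be the probability that $Z_s(x_i,x'_j)=0$ for all $i,j\in\{1,2\}$ and that all four types meet their $s$th activity condition for both secrets. By \eqref{eq:edge} and Lemma~\ref{lem:carry},
\begin{equation}\label{eq:prod}
 \norm{G_{\theta\theta'}}_{(4)}^4\le\frac{C\log Q}{W^4}\prod_s\pi_s .
\end{equation}

Fix $s$ and omit it from the notation. Let $a_1$ be the fraction of $\Phi$ allowed for rows by both secrets, and let $a_2$ be the corresponding fraction for columns. Let $b$ be the fraction lying in $\mathsf B$ for both secrets. The means of $a_1,a_2,b$ are $4/9$, $4/9$ and $1/9$.

Each of the four pairs must satisfy either $\phi_i=\phi'_j$ or $\alpha_i+\alpha'_j+\ip{\gamma_i}{\gamma'_j}=0$. Any $h\le3$ equations of the second kind hold with probability exactly $q^{-h}$. All four hold with probability
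\[
 q^{-3}\,\Prob\big(\ip{\gamma_1-\gamma_2}{\gamma'_1-\gamma'_2}=0\big)\le q^{-4}(1+1/q).
\]
Now consider the activity conditions together with a given set of $0,1,2,3$ or $4$ equations of the first kind. These have probability at most
\[
 a_1^2a_2^2,\qquad a_1a_2b/N,\qquad N^{-2},\qquad N^{-3},\qquad N^{-3},
\]
respectively. A union bound over the sixteen cases gives
\begin{equation}\label{eq:pi}
 q^4\pi\le(1+1/q)\,a_1^2a_2^2+4\epsilon\,a_1a_2b+6\epsilon^2+4\epsilon^3+\epsilon^4N .
\end{equation}

Let $a$ be any of $a_1,a_2,b$, and let $\mu$ be its mean. Then $Na$ is hypergeometric, so $\E e^{t(a-\mu)}\le e^{t^2/(8N)}$ by \cite{Hoeffding}. Since $a\le\mu e^{(a-\mu)/\mu}$, \eqref{eq:params} gives
\[
 \norm a_{L^D}\le\mu\,e^{D/(8N\mu^2)}=\mu(1+o(\epsilon)).
\]
Apply the inequalities of Minkowski and H\"older to \eqref{eq:pi}, and use \eqref{eq:params} again. This yields
\[
 \norm\pi_{L^{D/4}}\le\Big(\frac4{9q}\Big)^4\Big(1+\frac94\epsilon+o(\epsilon)\Big).
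\]
By \eqref{eq:eta}, $\eta_s^4$ has the same form with $3$ in place of $9/4$. Hence $\norm{\pi_s}_{L^{D/4}}\le\eta_s^4e^{-\epsilon_s/2}$ for large $n$. The $\pi_s$ are independent, so the lemma follows from \eqref{eq:prod}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:even}]
View an even $F$ as a bipartite graph. It is an edge-disjoint union of cycles, whose lengths $h_1,\dots,h_c$ are even, at least $4$, and sum to $h$. There are at most $2^h$ such sequences of lengths. Fix one, and let $\Gamma$ be the vertex-disjoint union of cycles of these lengths. Then $F$ is the image of $\Gamma$ under an assignment of row and column indices to its $h$ vertices.

Give the vertices of $\Gamma$ independent uniform types. The expected product of $\mathcal K$ along a cycle of length $h_i$ is the sum of the $h_i$th powers of the singular values. So the expected product over $\Gamma$ is at most $\norm{\mathcal K}_{(4)}^h$.

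Order the vertices of $\Gamma$. Suppose that exactly $g$ of them repeat the index of an earlier vertex on the same side. There are at most $\binom hgh^gn^{h-g}$ such assignments. Because $\mathcal K\ge0$, identifying the repeated vertices multiplies the expected product by at most $|\mathcal T|^g$. Finally,
\[
 n^{-h}\sum_g\binom hg(h|\mathcal T|)^gn^{h-g}=\Big(1+\frac{h|\mathcal T|}n\Big)^h\le2,
\]
since $D^2|\mathcal T|=n^{o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Condition on $\theta$, and count the pairs $(i,j)$ that form an edge with both types active. By \eqref{eq:eta} and Lemma~\ref{lem:carry}, this count has mean at least $\eta n^2$. Its variance is at most $2n^3$, since pairs sharing neither a row nor a column are independent. So it is at least $\eta n^2/2$ with probability $1-o(1)$. Each such pair has $M^0_{ij}=\tau/n$ and $M^1_{ij}\in\{0,2\tau/n\}$, and so contributes at least $\tau/(6n)$ to $H^2$.

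(ii) Condition on the types. The polynomials
\[
 \chi_F(X)=\prod_{(i,j)\in F}\frac{X_{ij}-M^0_{ij}}{\sqrt{M^0_{ij}(1-M^0_{ij})}}
\]
form an orthonormal basis under the law of $X^0$. Expand $f$ in this basis and apply the Cauchy--Schwarz inequality. It then suffices to show that
\[
 S:=\E\sum_{1\le|F|\le D}\big(\E[\chi_F(X^1)\mid\text{types}]\big)^2\longrightarrow0 .
\]
Given the types, the secret and the signs, $X^1_{ij}-M^0_{ij}$ has mean $\tau u_iv_j/n$. Averaging over the signs removes every $F$ that is not even. For even $F$, write the square as an expectation over two independent secrets. We have
\[
 \frac{(\tau/n)^2}{M^0_{ij}(1-M^0_{ij})}\le\frac2n\Big(\tau\mathbf 1_{\{Z(x_i,x'_j)=0\}}+\frac1\tau\Big),
\]
because $Z$ is an integer. So Lemma~\ref{lem:even} applies with $\mathcal K=2\tau G_{\theta\theta'}+2/\tau$, and gives
\[
 S\le2\sum_{h=1}^D(2\delta_n)^h,\qquad\delta_n=\big(\E\norm{\mathcal K}_{(4)}^D\big)^{1/D}.
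\]
By the triangle inequality and Lemma~\ref{lem:overlap},
\[
 \delta_n\le CK^2(\log Q)^{1/4}\exp\Big(-\frac18\sum_s\epsilon_s\Big)+\frac2\tau .
\]
This tends to zero, since $\log K=\ell^{\kappa/3}$ while $\sum_s\epsilon_s\asymp\ell^{0.35\kappa}$.

(iii) On $X^0$, the test accepts with probability $1-o(1)$ by hypothesis. On $X^1$, part (i) gives $H(\Mhat,M^0)\ge\sqrt{K^2n/12}-\sqrt{Kn}>\sqrt{Kn}$ with probability $1-o(1)$.

(iv) Under the monotone coupling, Poisson and Bernoulli variables of mean $\mu$ are at expected distance $2(e^{-\mu}-1+\mu)\le\mu^2$. Moreover, $\sum_{i,j}(M^h_{ij})^2\le n^{o(1)}$.
\end{proof}

\subsection{How closely do the two bounds match?}\label{sec:match}

The matrices in Theorem~\ref{thm:lower} satisfy the hypotheses of Theorem~\ref{thm:upper} with $r=212$ and $L=n^{o(1)}$. They can therefore be estimated with error $O(n\log^8n)$. Under the low-degree heuristic, they cannot be estimated with error $Kn$ in polynomial time. So the factor $\exp((rL)^{Cr})$ cannot be replaced by a polynomial in $L$, even for fixed $r$ and with any power of $\log n$ in the error. The heuristic predicts only a quasi-polynomial lower bound on the running time, however, and the true dependence on $L$ may well be below exponential.

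The Bernoulli assumption enters when we use a basis of multilinear polynomials. For exactly Poisson data, the basis also contains powers of a single entry, and these produce cycles of length two that Lemma~\ref{lem:even} does not control. Such terms record the entries with two or more counts. By (iv), there are only $n^{o(1)}$ of these in expectation, and an estimator that relies on them cannot tolerate that much corruption. We do not know whether such an estimator can be nearly minimax in polynomial time.

\section{Conclusion and future work}

Low rank is as useful statistically in Hellinger distance as it is in Frobenius norm. For fixed rank, a nearly minimax error is attainable with no lower bound on the rates, and the exponential part of the computation can be confined to the rank and the row and column sums. Computationally, the two metrics appear to be different. A matrix of constant rank can encode a variance profile rich enough to hide a rank-one signal from all low-degree polynomials.

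The most important remaining question is the case of exactly Poisson noise. It would also be interesting to find the smallest rank at which the barrier appears, since we have not tried to optimize $212$. Finally, our gap is larger than any power of $\log n$ but smaller than any power of $n$, and we do not know whether a polynomial gap is possible at constant rank.

\begin{thebibliography}{99}\small
\bibitem{MD} A.~D. McRae and M.~A. Davenport, ``Low-rank matrix completion and denoising under Poisson noise,'' arXiv:1907.05325, 2019.
\bibitem{Hopkins} S.~B. Hopkins, ``Statistical inference and the sum of squares method,'' Ph.D. thesis, Cornell Univ., 2018.
\bibitem{KWB} D.~Kunisky, A.~S. Wein, and A.~S. Bandeira, ``Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio,'' arXiv:1907.11636, 2019.
\bibitem{HW} J.~Holmgren and A.~S. Wein, ``Counterexamples to the low-degree conjecture,'' in \emph{Proc. ITCS}, 2021.
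\bibitem{BHJK} R.-D. Buhai, J.-T. Hsieh, A.~Jain, and P.~K. Kothari, ``The quasi-polynomial low-degree conjecture is false,'' preprint, 2025.
\bibitem{CaoXie} Y.~Cao and Y.~Xie, ``Poisson matrix recovery and completion,'' \emph{IEEE Trans. Signal Process.}, vol.~64, 2016.
\bibitem{Soni16} A.~Soni, S.~Jain, J.~Haupt, and S.~Gonella, ``Noisy matrix completion under sparse factor models,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{Zhu} Z.~Zhu, X.~Li, M.~Wang, and A.~Zhang, ``Learning Markov models via low-rank optimization,'' arXiv:1907.00113, 2019.
\bibitem{Soni14} A.~Soni and J.~Haupt, ``Estimation error guarantees for Poisson denoising with sparse and structured dictionary models,'' in \emph{Proc. ISIT}, 2014.
\bibitem{FOO} M.~Falahatgar, M.~I. Ohannessian, and A.~Orlitsky, ``Near-optimal smoothing of structured conditional probability matrices,'' in \emph{Proc. NeurIPS}, 2016.
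\bibitem{Compton} S.~Compton, G.~Lugosi, J.~Mourtada, J.~Qian, and N.~Zhivotovskiy, ``Ratio covers of convex sets and optimal mixture density estimation,'' arXiv:2602.16142, 2026.
\bibitem{Huang} Q.~Huang, S.~M. Kakade, W.~Kong, and G.~Valiant, ``Recovering structured probability matrices,'' in \emph{Proc. ITCS}, 2018.
\bibitem{JO} A.~Jain and A.~Orlitsky, ``Linear-sample learning of low-rank distributions,'' arXiv:2010.00064, 2020.
\bibitem{CKT} J.~Chhor, O.~Klopp, and A.~Tsybakov, ``Generalized multi-view model: Adaptive density estimation under low-rank constraints,'' arXiv:2404.17209, 2024.
\bibitem{LuoGao} Y.~Luo and C.~Gao, ``Computational lower bounds for graphon estimation via low-degree polynomials,'' \emph{Ann. Statist.}, vol.~52, 2024.
\bibitem{DK} D.~De and D.~Kunisky, ``Computational and statistical lower bounds for low-rank estimation under general inhomogeneous noise,'' arXiv:2510.08541, 2025.
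\bibitem{Hardt} M.~Hardt, R.~Meka, P.~Raghavendra, and B.~Weitz, ``Computational limits for matrix completion,'' in \emph{Proc. COLT}, 2014.
\bibitem{FK} A.~Frieze and R.~Kannan, ``Quick approximation to matrices and applications,'' \emph{Combinatorica}, vol.~19, 1999.
\bibitem{AN} N.~Alon and A.~Naor, ``Approximating the cut-norm via Grothendieck's inequality,'' \emph{SIAM J. Comput.}, vol.~35, 2006.
\bibitem{Nesterov} Y.~Nesterov, ``Semidefinite relaxation and nonconvex quadratic optimization,'' \emph{Optim. Methods Softw.}, vol.~9, 1998.
\bibitem{DV} J.~Dunagan and S.~Vempala, ``Optimal outlier removal in high-dimensional spaces,'' \emph{J. Comput. Syst. Sci.}, vol.~68, 2004.
\bibitem{GV} O.~Gu\'edon and R.~Vershynin, ``Community detection in sparse networks via Grothendieck's inequality,'' \emph{Probab. Theory Related Fields}, vol.~165, 2016.
\bibitem{AMS} N.~Alon, A.~Moitra, and B.~Sudakov, ``Nearly complete graphs decomposable into large induced matchings and their applications,'' in \emph{Proc. STOC}, 2012.
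\bibitem{Grolmusz} V.~Grolmusz, ``Low rank co-diagonal matrices and Ramsey graphs,'' \emph{Electron. J. Combin.}, vol.~7, 2000.
\bibitem{Elekes} G.~Elekes, ``Sums versus products in number theory, algebra and Erd\H{o}s geometry,'' in \emph{Paul Erd\H{o}s and His Mathematics II}, 2002.
\bibitem{Hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.
\end{thebibliography}

\end{document}
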